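# Truthful consensus in robust multi-item newsboy models with a budget constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm orders several divisible items under one budget, on the advice of $k$ experts. Each expert has an interval forecast for every demand and wants the order to have small maximum regret under that forecast. We ask how close a rule can come to the minimum total regret if no expert may gain by misreporting. We consider deterministic rules that use no payments and never buy an item for which all forecasts are zero. The answer depends on how the items are ranked by their underage and overage costs per unit of budget, both assumed positive. If no two items are ranked in opposite ways, item quotas followed by greedy ordering give a truthful rule whose approximation ratio is bounded independently of $k$. If the two rankings coincide, ties included, this rule is the best possible, and we give the optimal ratio explicitly for every $k$. If even one pair is ranked in opposite ways, every truthful rule sometimes lets one expert overrule an affordable forecast shared by all the others, and the optimal ratio grows linearly in $k$.

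*Keywords:* Inventory; Robust optimization; Minimax regret; Expert forecasts; Strategyproofness

## 1. Introduction

In this paper we study how a panel of experts can agree on a robust order. For a new product there are no sales records, and demand scenarios have to come from people. Vairaktarakis [1] showed how to turn one interval scenario per item into a minimax regret order under a budget. A robust quantity is computed for each item, and the items are funded greedily by underage cost per unit of budget. Priority rules of this kind are also optimal under other forms of partial information (see [2]).

The introduction of [1] proposes a further use of the model, which is not analyzed there. Several experts could each submit a range of demands, and the robust approach could serve to minimize the regret of the group. This raises an incentive question. An expert who expects two products to sell well, and who knows that the budget covers only one, may understate the less profitable product to protect the other. We ask which consensus rules make honest forecasting optimal, and how much regret this requirement costs.

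The question belongs to social choice without payments. In one dimension, order statistics of the reports are truthful [3], and they can be applied coordinate by coordinate when preferences are separable and there is no joint constraint [4]. Strong restrictions are known for general convex preferences [5] and for constrained feasible sets [6,7]. Those results let voters differ in how they trade one coordinate against another. They do not apply to our experts, who share the firm's known costs and disagree only about demand.

The closest work concerns budget aggregation, where each voter proposes a division of a budget and suffers the $\ell_1$ distance to the chosen division. There the total loss can be minimized exactly by a truthful rule [8–10]. Later papers find further truthful rules [11], prove that truthfulness, efficiency and proportionality are incompatible [12], and determine the welfare cost of proportionality [13]. In the $\ell_1$ model a misplaced dollar costs the same on every project. For a newsboy its cost depends on the item and on the direction of the error. Also, forecasts may exceed the budget, and part of the budget may remain unspent.

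We determine exactly which positive costs allow a truthful rule with a ratio bounded independently of the size of the panel. The condition is that no item has a larger underage cost and a smaller overage cost than another. When the two rankings coincide, we find the optimal ratio for every cost vector and every panel size. It is attained by the priority list of [1], applied to suitable order statistics of the reports. The lower bounds hold for all deterministic rules without payments that do not buy items for which all forecasts are zero. They assume no continuity, anonymity or efficiency. To our knowledge, neither the dichotomy nor the optimal ratio was known.

We measure rules by approximation ratios, as in [14]. Linear lower bounds for specially constructed discrete feasible sets appear in [15]. Our truthfulness proof adapts the dollar-by-dollar exchange argument of [9]. Our lower bounds use option sets [16] and the device of moving a report to the chosen outcome (see [14]).

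## 2. Problem formulation and basic results

We use the following notation.

- $n$: number of items,
- $k\ge2$: number of experts,
- $W>0$: the budget,
- $c_i,r_i,s_i,l_i$: unit cost, revenue, salvage value and lost sales cost of item $i$,
- $e_i>0$: budget used by one unit of item $i$, such as its cost, weight or volume,
- $x_i=e_iQ_i$: budget assigned to item $i$ when $Q_i$ units are ordered.

The underage and overage costs per unit of budget are
$$u_i=\frac{r_i-c_i+l_i}{e_i},\qquad o_i=\frac{c_i-s_i}{e_i}.$$
We assume that they are positive and commonly known. The affordable orders form the set $X=\{x\ge0:\sum_i x_i\le W\}$.

Expert $j$ believes that the demand for item $i$ lies in $[\underline D_i^j,\overline D_i^j]\subset[0,\infty)$. The expert evaluates an order by the robust deviation objective of [1], which is the largest possible loss of profit relative to ordering exactly the demand. This equals
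$$\mathcal R_j(x)=\sum_i\max\{u_i(e_i\overline D_i^j-x_i),\ o_i(x_i-e_i\underline D_i^j)\}=L(x,p^j)+K_j, \tag{1}$$
where $K_j\ge0$ does not depend on $x$, and
$$L(x,p)=\sum_i\big[u_i(p_i-x_i)^++o_i(x_i-p_i)^+\big],\qquad p_i^j=e_i\,\frac{o_i\underline D_i^j+u_i\overline D_i^j}{u_i+o_i}.$$
Thus $p_i^j$ is the deviation robust quantity of [1], measured in budget units. If all of an expert's intervals are single points, then $K_j=0$, and we call $p^j$ a *point forecast*. The consensus problem is
$$\text{(CR)}\qquad \min_{x\in X}\ \sum_{j=1}^k\mathcal R_j(x).$$

A *rule* maps the reported intervals deterministically to an order in $X$, with no payments. Throughout, we require that
$$x_i=0\quad\text{if every expert reports zero demand for item } i. \tag{2}$$
This is a weak form of the requirement in [1] that orders stay within the scenario intervals. We use it only to extend lower bounds from two items to more.

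A rule is *truthful* if, whatever the others report, no expert $j$ can reduce $\mathcal R_j$ by misreporting. Its *ratio* is the least $\rho\in[1,\infty]$ such that its total regret never exceeds $\rho$ times the optimum of CR. For given costs, let $\rho_k^*$ be the infimum of the ratios of truthful rules.

Items $i$ and $h$ *cross* if $(u_i-u_h)(o_i-o_h)<0$. The costs are *aligned* if no two items cross. Items with the same pair $(u_i,o_i)$ form a *class*. The costs are *strictly aligned* if $(u_i-u_h)(o_i-o_h)>0$ for all items in different classes. For example, items with a common critical fractile $u_i/(u_i+o_i)$ are strictly aligned, whatever the budget measures.

We will use the triangle inequality
$$L(x,q)\le L(x,p)+L(p,q), \tag{3}$$
which is an equality when each $p_i$ lies between $x_i$ and $q_i$. We also need the following standard facts.

**Lemma 1.** *Fix a truthful rule, a nonempty group of experts, and the reports of everyone else. Let $g(p)$ be the order chosen when the whole group reports the point forecast $p$. Let $O$, the option set of the group, be the range of $g$. Then $g(p)$ minimizes $L(\cdot,p)$ over $O$. Moreover, $g(y)=y$ for $y\in O$, and $O$ is compact.*

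All proofs are in the appendix. Section 3 treats a single item, Section 4 aligned costs, and Section 5 crossing costs. Section 6 summarizes the results.

## 3. Single-item models

For one item, the total regret is convex in $x$. Where $\sigma$ of the robust quantities exceed $x$, its right derivative is $(k-\sigma)o-\sigma u$. Hence CR is solved by taking the $m$th largest robust quantity, capped at $W$, where
$$m=\left\lceil \frac{ko}{u+o}\right\rceil. \tag{4}$$
A misreport can only move this order away from the expert's own robust quantity. The rule is therefore truthful, as in [3], and $\rho_k^*=1$. The same holds for several items without a budget.

With a budget, solving CR is no longer truthful. Let $W=1$, $u=(3,2)$ and $o=(1,1)$, and let three experts have point forecasts $(1,1)$, $(1,1)$ and $(0,1)$. The solution of CR is $(0,1)$. If the first expert reports $(1,0)$, the solution becomes $(1,0)$, and that expert's regret falls from 3 to 2.

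## 4. Multiple items and aligned costs

### 4.1. Algorithm QUOTA

For $t>0$, call the pair $(i,t)$ a *slot*. An order $x$ buys the slots with $t\le x_i$. We measure sets of slots by their total length. Each item is given a quota $m_i\in\{1,\dots,k\}$, common to its class.

1. List the classes by nonincreasing $u_i$, breaking ties by decreasing $o_i$.
2. Let the *support* of slot $(i,t)$ be the number of experts with $p_i^j\ge t$. The slot is *eligible* if its support is at least $m_i$.
3. Rank the slots by class, then by decreasing support, then by item index, and finally by increasing $t$.
4. Buy eligible slots in this order until the budget is spent or none remain.

The eligible slots form at most $nk$ intervals of constant support, so QUOTA runs in $\mathcal O(nk\log(nk))$ time. If every class has one item, it takes the $m_i$th largest robust quantity for item $i$ and funds these quantities in the priority order of Algorithm AID in [1].

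Let $u_i'$ be the underage cost of the class that follows the class of $i$, with $u_i'=0$ for the last class. Define
$$A_i(m)=\frac{mu_i}{(k-m)o_i},\qquad C_i(m)=\frac{ku_i'+(k-m)o_i}{mu_i},$$
with $A_i(k)=\infty$. The first quantity bounds the relative cost of rejecting a slot that $m$ experts want. The second bounds the relative cost of buying such a slot when it displaces a slot of a later class.

**Theorem 1.** *(a) QUOTA is truthful if the costs are aligned. It is truthful for arbitrary costs if every quota equals $k$.*

*(b) For arbitrary costs and quotas, its ratio is at most $\max_i\max\{1,\ A_i(m_i-1),\ C_i(m_i)\}$.*

### 4.2. The optimal ratio

To balance the two errors, let
$$m_i=\min\{m\in\{1,\dots,k\}:A_i(m)\ge C_i(m)\}, \tag{5}$$
$$\rho_k=\max\Big\{1,\ \max_i\ \max_{1\le m\le k-1}\min\{A_i(m),C_i(m)\}\Big\}. \tag{6}$$
With a single class, (5) reduces to (4) and $\rho_k=1$. This case is essentially the result of [8–10].

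**Theorem 2.** *If the costs are aligned, QUOTA with the quotas (5) is truthful and has ratio at most $\rho_k$. If they are strictly aligned, no truthful rule satisfying (2) has a smaller ratio, so that $\rho_k^*=\rho_k$.*

**Corollary 1.** *For every $k$ we have $\rho_k\le\rho_\infty$, and $\rho_k\to\rho_\infty$ as $k\to\infty$, where*
$$\rho_\infty=\max_i\left\{\frac{u_i'}{2u_i}+\sqrt{\Big(\frac{u_i'}{2u_i}\Big)^2+1+\frac{u_i'}{o_i}}\ \right\}.$$

In particular, $\rho_\infty$ is within 1 of $\max_i\sqrt{1+u_i'/o_i}$. The guarantee involves only neighbors on the priority list, and losses do not accumulate with the number of items.

**Example.** Take the five items of the example in [1], with a cash budget, zero salvage values and seven experts. Then $o_i=1$ for all $i$, so the costs are aligned. Table 1 gives the quotas. QUOTA is truthful, and its ratio is at most $16/7$ for every budget.

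Table 1. Quotas for seven experts

| Items | $u_i$ | $u_i'$ | $m_i$ | $\max\{A_i(m_i-1),C_i(m_i)\}$ |
|---|---|---|---|---|
| 2 | 10 | 14/3 | 2 | 113/60 |
| 3 | 14/3 | 4 | 3 | 16/7 |
| 1, 4 | 4 | 3/4 | 2 | 41/32 |
| 5 | 3/4 | 0 | 4 | 1 |

## 5. Crossing costs

### 5.1. Impossibility result

Suppose that $u_1>u_2$ and $o_1<o_2$. If item 1 has priority, an expert who expects neither item to sell may exaggerate item 1 to displace item 2. If item 2 has priority, an expert who expects both to sell may understate item 2 to protect item 1. Our next result shows that a rule can avoid all such manipulations only by giving great power to an individual.

Say that a rule has *no veto* if it orders $q$ whenever at least $k-1$ experts report the same affordable point forecast $q$.

**Theorem 3.** *If two items cross, then every truthful rule satisfying (2) violates the no-veto property. A violation occurs with point forecasts that are zero outside these two items.*

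In the example above, any salvage value $0<s_2<c_2$ makes items 2 and 3 cross, and Theorem 3 applies.

### 5.2. Solution procedure

By Theorem 1, QUOTA remains truthful if it buys only slots that all experts support. This is optimal up to a factor that does not depend on $k$. Let $\kappa=\max_i\max\{u_i/o_i,\ o_i/u_i\}$.

**Corollary 2.** *If two items cross, then*
$$\frac{k-1}{\kappa}\le\rho_k^*\le(k-1)\kappa,$$
*and QUOTA with all quotas equal to $k$ meets the upper bound. Consequently, $\sup_k\rho_k^*$ is finite if and only if the costs are aligned.*

The three kinds of behavior occur at arbitrarily close costs. Take two items with $(u_2,o_2)=(1,1)$, and let $k$ be a multiple of 3.

- If $(u_1,o_1)=(1,1)$, then $\rho_k^*=1$.
- If $(u_1,o_1)=(1+\varepsilon,1+\varepsilon)$, then $\rho_k^*\to2$ as $\varepsilon\downarrow0$. To see this, take $m=2k/3$ in (6) and use Corollary 1.
- If $(u_1,o_1)=(1+\varepsilon,1-\varepsilon)$, then $\rho_k^*\to k-1$ as $\varepsilon\downarrow0$.

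## 6. Conclusion

We have examined the consensus procedure proposed in [1] when the experts act strategically. Table 2 collects the results for deterministic rules without payments that satisfy (2).

Table 2. Best ratio of a truthful rule

| Costs | $\rho_k^*$ | Quotas | Section |
|---|---|---|---|
| One class | $1$ | (4) | 3, 4 |
| Strictly aligned | exactly $\rho_k$ | (5) | 4 |
| Aligned | at most $\rho_k\le\rho_\infty$ | (5) | 4 |
| Some pair crosses | between $(k-1)/\kappa$ and $(k-1)\kappa$ | $k$ | 5 |

We have not determined the exact ratio for crossing costs, or for aligned costs in which two classes tie in one of the two costs. Randomized rules are another subject for future work.

## Appendix A

**Proof of Lemma 1.** Let every member of the group have the true forecast $p$, and let all of them report $p'$. Change their reports to $p$ one at a time. By truthfulness no change increases $L(\cdot,p)$, so $L(g(p),p)\le L(g(p'),p)$. If $y$ is in the closure of $O$, this gives $L(g(y),y)=0$, and hence $g(y)=y$. Thus $O$ is a closed subset of $X$. □

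**Proof of Theorem 1.** Condition (2) holds because $m_i\ge1$.

(a) Fix an expert with robust quantities $p$, and call slot $(i,t)$ *wanted* if $t\le p_i$. Buying wanted slots lowers the expert's regret at rate $u_i$. Buying unwanted slots raises it at rate $o_i$.

A misreport cannot raise the support of a wanted slot or lower that of an unwanted slot. In particular, an unwanted slot that precedes a wanted slot under the true report still precedes it after the misreport. Let $G$ be the set of slots bought only after the misreport, and $H$ the set bought only under the true report. A gain requires a wanted slot in $G$ or an unwanted slot in $H$.

Suppose that $G$ contains a wanted slot $g$. Under the true report, $g$ was eligible but not bought. Hence the budget was exhausted, $|G|\le|H|$, and every slot bought preceded $g$. The unwanted slots among these remain eligible and still precede $g$, so they are still bought. Thus $H$ contains only wanted slots. Each has underage cost at least that of any wanted slot of $G$, so the expert does not gain.

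Otherwise $G$ contains only unwanted slots. Suppose that $H$ contains an unwanted slot $h$. This is impossible if all quotas equal $k$, so assume that the costs are aligned. After the misreport, $h$ is eligible but not bought. Hence $|G|\ge|H|$, and every slot of $G$ precedes $h$ in the new ranking. By alignment, overage costs are nonincreasing along the ranking. Every slot of $G$ therefore has overage cost at least that of any unwanted slot of $H$, and again the expert does not gain.

(b) Since $K_j\ge0$, it suffices to bound the ratio for $\sum_jL(x,p^j)$. This sum is an integral over slots. A slot of item $i$ with support $\sigma$ is charged $(k-\sigma)o_i$ if it is bought and $\sigma u_i$ if it is not.

Compare the output $x$ with any $x^*\in X$. Now let $G$ be the set of slots bought only by $x$, and $H$ the set bought only by $x^*$. If $H$ contains eligible slots, then $x$ exhausts the budget and $|G|\ge|H|$. We can therefore pair the eligible slots of $H$, length for length, with slots of $G$. A paired slot of $G$ precedes its partner. There are three cases.

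- An ineligible slot of $H$ has support $\sigma\le m_i-1$. Its charge under $x$ is at most $A_i(m_i-1)$ times its charge under $x^*$.
- Suppose that a slot of $G$, of item $i$, is unpaired or has a partner in a later class. Including any partner, the charge is at most $(k-m_i)o_i+ku_i'$ under $x$ and at least $m_iu_i$ under $x^*$. The quotient is at most $C_i(m_i)$.
- Suppose that a slot of $G$ and its partner are in the same class, with supports $\sigma\ge\sigma'$. Their charge under $x$ is $(k-\sigma)o_i+\sigma'u_i$. This is at most their charge $\sigma u_i+(k-\sigma')o_i$ under $x^*$.

All other slots have equal charges under the two orders. Integration gives the bound. □

**Proof of Theorem 2.** By (5), either $m_i=1$ and $A_i(m_i-1)=0$, or $A_i(m_i-1)<C_i(m_i-1)$. Likewise, either $m_i=k$ and $C_i(m_i)\le1$, or $m_i<k$ and $C_i(m_i)\le A_i(m_i)$. So both quantities are at most $\rho_k$, and the upper bound follows from Theorem 1.

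For the lower bound, consider a truthful rule with finite ratio $\rho$. Fix an item $i$ and $1\le m\le k-1$. We must show that $\rho\ge\min\{A_i(m),C_i(m)\}$. For the last class this is clear, since there $A_i(m)C_i(m)=1$. Otherwise, rename $i$ as item 1 and take item 2 from the next class. Then $u_1>u_2=u_1'$ and $o_1>o_2$.

We use only point forecasts that vanish on the other items. By (2), orders then vanish on them as well. Let $S$ be a set of $m$ experts and $T$ its complement. Write $f(p,q)$ for the order when $S$ reports $p$ and $T$ reports $q$. As $\rho$ is finite, $f(q,q)=q$ for $q\in X$.

Assume that $\rho<A_1(m)$. Let $E=(W,0)$, and let $O$ be the option set of $T$ when $S$ reports $E$.

First, every $y\in O$ exhausts the budget. If not, put $\eta=W-y_1-y_2>0$, $p=(y_1+\eta,y_2)$ and $x=f(p,y)$. Since $f(E,y)=y$, Lemma 1 and (3) give
$$u_1\eta+L(p,E)=L(y,E)\le L(x,E)\le L(x,p)+L(p,E).$$
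At the profile $(p,y)$, the rule thus has total regret at least $mu_1\eta$. The affordable order $p$ has total regret $(k-m)o_1\eta$. This contradicts $\rho<A_1(m)$.

Second, $O=\{E\}$. Suppose that $y\in O$ has $y_2>0$, and let $q=(y_1,0)$. Since $o_1>o_2$, the point $y$ is the unique minimizer of $L(\cdot,q)$ among orders that exhaust the budget. Hence $f(E,q)=y$. But $S$ can obtain $q$ by reporting it, and $L(q,E)<L(y,E)$. This contradicts Lemma 1.

It follows that $f(E,(0,W))=E$. Since $u_1>u_2$, the order $E$ is the unique best order in $X$ for the forecast $(W,W)$. Lemma 1 gives $f((W,W),(0,W))=E$. At this profile the total regret of $E$ is $(ku_2+(k-m)o_1)W$, and that of $(0,W)$ is $mu_1W$. Therefore $\rho\ge C_1(m)$. □

**Proof of Corollary 1.** For $1\le m\le k-1$,
$$C_i(m)=\frac{u_i'}{u_i}+\frac{1+u_i'/o_i}{A_i(m)}.$$
Hence $\min\{A_i(m),C_i(m)\}$ is at most the positive root of $\rho^2-(u_i'/u_i)\rho-(1+u_i'/o_i)=0$. This root is at least 1 and is the $i$th term in $\rho_\infty$. As $k\to\infty$, we can choose $m$ so that $A_i(m)$ tends to the root, and then so does $C_i(m)$. □

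**Preliminaries for Theorem 3.** Number the crossing items so that $u_1>u_2$ and $o_1<o_2$. We use only point forecasts that vanish on all other items, so by (2) we may assume $n=2$. Put
$$\alpha=u_1-u_2>0,\qquad \beta=o_1+u_2,\qquad \gamma=o_2+u_2>\beta.$$
For $0\le a\le W$, let $z(a)=(a,W-a)$ and $B_a=(a,W)$. For $x\in X$ with unspent budget $\delta=W-x_1-x_2$, define
$$\lambda(x)=x_1-\frac{u_2\delta}{\alpha},\qquad \nu(x)=x_1+\frac{u_2\delta}{\beta},\qquad \tau(x)=x_1+\delta=W-x_2.$$
Then $\lambda(x)\le x_1\le\nu(x)\le\tau(x)$. These three inequalities are equalities if $\delta=0$ and are strict otherwise. Substitution gives
$$L(x,B_a)=u_2a+\max\{\alpha(a-\lambda(x)),\ \beta(\nu(x)-a)\}. \tag{A.1}$$
In particular, $z(a)$ is the unique best order for $B_a$, and an expert with forecast $B_W$ simply maximizes $\lambda$. Also, for $a\le b$,
$$\begin{aligned}L(x,B_b)\le L(z(a),B_b)&\ \Longrightarrow\ \lambda(x)\ge a,\\ L(x,B_a)\le L(z(b),B_a)&\ \Longrightarrow\ \nu(x)\le b.\end{aligned} \tag{A.2}$$

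**Lemma 2.** *Let $y(a)\in X$ be defined for $a\in[a',a'']\subseteq[0,W]$. Suppose that $L(y(a),B_a)\le L(y(b),B_a)$ for all $a,b$ in this interval.*

*(a) If $\lambda(y(a))\ge a$ for all $a$, then $\nu(y(a))=\max\{a,\nu(y(a'))\}$.*

*(b) If $\nu(y(a))\le a$ for all $a$, then $\lambda(y(a))=\min\{a,\lambda(y(a''))\}$.*

*Proof.* For (a), let $\varphi(a)=\nu(y(a))\ge a$. By (A.1),
$$u_2a+\beta(\varphi(a)-a)=\min_bL(y(b),B_a).$$
The functions of $a$ under the minimum have a common Lipschitz constant, so $\varphi$ is continuous.

Consider a point of the set $U=\{a:\varphi(a)>a\}$. For all $a,b$ sufficiently near this point,
$$\alpha(a-\lambda(y(b)))\le\alpha(a-b)<\beta(\varphi(a)-a).$$
The hypothesis and (A.1) then force $\varphi(a)\le\varphi(b)$, and by symmetry $\varphi(a)=\varphi(b)$. So $\varphi$ is constant on each component of $U$.

A component that does not contain $a'$ has a left endpoint $b$ with $\varphi(b)=b$. Then $\varphi=b$ on that component, contrary to the definition of $U$. Hence $U$ is empty or is an interval containing $a'$, and continuity gives the formula. Part (b) is the mirror image, obtained by replacing $(a,\lambda,\nu,\alpha,\beta)$ with $(-a,-\nu,-\lambda,\beta,\alpha)$. □

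**Proof of Theorem 3.** Suppose that a truthful rule has no veto on these forecasts. This is plainly impossible for $k=2$, so let $k\ge3$. By Lemma 1, the order is $z(a)$ whenever at least $k-1$ experts report $B_a$, since they could obtain $z(a)$ by reporting it.

We first locate a pivotal expert and determine that expert's options. We then construct a sequence of orders that cannot exist.

*Step 1. A pivotal expert.* For $1\le h\le k-1$, let $y_h(a)$ be the order when experts $1,\dots,h$ report $B_W$ and the others report $B_a$. The first group could obtain $z(a)$ by reporting $B_a$, so $\lambda(y_h(a))\ge a$ by (A.2). Lemma 1 for the second group and Lemma 2(a) give
$$\nu(y_h(a))=\max\{a,N_h\},\qquad N_h=\nu(y_h(0)).$$
We have $N_1=0$ and $N_{k-1}=W$. Choose $j$ with $N_{j-1}<N_j$, and put $\bar a=N_j$ and $I=(N_{j-1},\bar a)$.

Let $R=\{1,\dots,j-1\}$ and $P=\{j+1,\dots,k\}$. Both groups are nonempty. Write $f(\cdot,\cdot,\cdot)$ for the order as a function of the common report of $R$, the report of $j$, and the common report of $P$. For $a\in I$, the order $y_{j-1}(a)$ has $\lambda\ge a=\nu$. Therefore
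$$f(B_W,B_a,B_a)=z(a)\qquad(a\in I). \tag{A.3}$$

*Step 2. The options of expert $j$.* Let $y(a,p)=f(B_W,p,B_a)$, and let $O(a)$ be the corresponding option set of $j$. Group $R$ could obtain $z(a)$ by copying $P$, so $\lambda(y(a,p))\ge a$ for all $a\in[0,W]$. By Lemma 2(a),
$$\nu(y(a,p))=\max\{a,N(p)\},\qquad N(p)=\nu(y(0,p)).$$
Here $N(B_W)=\bar a$. Note that $y(a,p)=z(a)$ whenever $N(p)\le a$.

For $t\in I$, let $p_t=(0,W-t)$. Then $L(x,p_t)=F_t(x)-u_2t$, where
$$F_t(x)=\beta\nu(x)+\gamma(t-\tau(x))^+.$$
So $y(a,p_t)$ minimizes $F_t$ over $O(a)$. We prove four claims.

(i) $N(p_t)\le t$ *for $t\in I$.* By (A.3), $z(t)\in O(t)$. Hence $\beta\nu(y(t,p_t))\le F_t(z(t))=\beta t$.

(ii) *Every $b\in I$ is a value of $N$.* Suppose that $b$ is not, and take $a\in I$ with $a<b$. The compact set $\nu(O(a))$ contains $\bar a$ and omits $b$. Hence $N$ has a least value $b'$ above $b$, and $b'\le\bar a$. Since $\gamma>\beta$, there is $t\in(b,b')$ with $\beta b'<\beta b+\gamma(t-b)$. The set $O(b)$ contains a point $x$ with $\nu(x)=b'$. As $\tau(x)\ge b'>t$, we have $F_t(x)=\beta b'<F_t(z(b))$. Thus $y(b,p_t)\ne z(b)$, and so $b<N(p_t)\le t<b'$. This contradicts the choice of $b'$.

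(iii) $N(p_t)=t$ *for $t\in I$.* Let $a\in I$ with $a<t$. By (ii), $O(a)$ contains a point $x$ with $\nu(x)=t$, and $F_t(x)=\beta t<F_t(z(a))$. Hence $N(p_t)>a$. Let $a\uparrow t$ and use (i).

(iv) *For $a\in I$, the points of $O(a)$ with $\nu<\bar a$ are exactly the $z(t)$ with $a\le t<\bar a$.* Suppose that such a point $x$ leaves budget unspent. Choose $t$ with $\nu(x)<t<\min\{\tau(x),\bar a\}$. By (iii),
$$F_t(x)=\beta\nu(x)<\beta t\le F_t(y(a,p_t)),$$
which is a contradiction. Thus all such points exhaust the budget. They have $\nu\ge a$, and by (ii) every value in $[a,\bar a)$ occurs.

*Step 3. The options of group $R$.* We show that
$$f(B_b,v,B_a)=z(b)\qquad\text{if } v\in X,\ a\in I,\ a\le b\le\tau(v)<\bar a. \tag{A.4}$$
Let $t=\tau(v)$. For every $x\in X$ we have $L(x,v)\ge L(x,p_t)-o_1v_1$. Equality holds at $z(t)$, because $v_1\le t$. By (iv), $z(t)$ is the unique minimizer of $F_t$ over $O(a)$. Hence $f(B_W,v,B_a)=z(t)$.

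For $b\in[a,W]$, let $x(b)=f(B_b,v,B_a)$. Group $P$ could obtain $z(b)$ by copying $R$, so $\nu(x(b))\le b$ by (A.2). Lemma 1 for $R$ and Lemma 2(b) give $\lambda(x(b))=\min\{b,t\}$. For $b\le t$, this forces $x(b)=z(b)$.

*Step 4. Group $R$ cannot lower item 2 alone.* Fix $a\in I$ for the rest of the proof. Choose $t_0>a$ with
$$t_0+\frac{(u_1+o_2)(t_0-a)}{u_2}<\bar a,$$
and let $Z_t=(a,W-t)$. We claim that
$$f(Z_t,B_a,B_a)=z(a)\qquad(a\le t\le t_0). \tag{A.5}$$
Let $O_R$ be the option set of $R$ when all other experts report $B_a$. By (A.3), it contains $z(a)$, and $\lambda\le a$ throughout $O_R$. Since $Z_a=z(a)$, we may assume $t>a$.

Let $q$ be either $z(t)$ or $Z_t$, and suppose that $v=f(q,B_a,B_a)$ differs from $z(a)$. We have
$$u_2(\tau(v)-t)\le L(v,q)\le L(z(a),q)\le(u_1+o_2)(t-a),$$
so $\tau(v)<\bar a$. Also $\tau(v)>a$. Otherwise $z(a)$ would lie coordinatewise between $v$ and $q$, and would be strictly better than $v$ for $q$.

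Put $b=\min\{t,\tau(v)\}>a$. Lemma 1 for $j$ gives $f(q,v,B_a)=v$. By (A.4), group $R$ could obtain $z(b)$ at this profile. Hence
$$L(v,q)\le L(z(b),q). \tag{A.6}$$

First take $q=z(t)$. If $b=t$, then (A.6) gives $v=z(b)$. If $b<t$, then $v_2=W-b$ and $v_1\le b<t$, so again (A.6) gives $v=z(b)$. In both cases $\lambda(v)>a$, which is impossible in $O_R$. Thus $f(z(t),B_a,B_a)=z(a)$, and $z(a)$ minimizes $L(\cdot,z(t))$ over $O_R$.

Now take $q=Z_t$, which lies coordinatewise between $z(a)$ and $z(t)$. By the previous paragraph and (3),
$$L(z(a),Z_t)+L(Z_t,z(t))=L(z(a),z(t))\le L(v,z(t))\le L(v,Z_t)+L(Z_t,z(t)).$$
Therefore
$$L(v,Z_t)\ge o_2(t-a)>o_1(b-a)+o_2(t-b)=L(z(b),Z_t).$$
This contradicts (A.6) and proves (A.5).

*Step 5. The contradiction.* Let $O'$ be the option set of $R$ when $j$ reports $B_{t_0}$ and $P$ reports $B_a$. By (A.4), $f(B_{t_0},z(t_0),B_a)=z(t_0)$. By Lemma 1, this order is unchanged if $j$ reports $B_{t_0}$ instead. So $z(t_0)\in O'$.

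Let $x\in O'$ satisfy $\lambda(x)\ge a$ and $\tau(x)\le t_0$. Put $t=\tau(x)\in[a,t_0]$ and $y=f(Z_t,B_{t_0},B_a)\in O'$. Each of the three parties yields one inequality.

- Expert $j$ could obtain $z(a)$ by (A.5). By (A.2),
$$\lambda(y)\ge a. \tag{A.7}$$
- Group $R$ could obtain $x$. Hence $o\cdot(y-Z_t)\le L(y,Z_t)\le L(x,Z_t)=o\cdot(x-Z_t)$, where $o=(o_1,o_2)$. That is,
$$o\cdot y\le o\cdot x. \tag{A.8}$$
- Group $P$ could obtain the affordable order $Z_t$ by copying $R$. Hence $L(y,B_a)\le L(Z_t,B_a)$. Since $y_1\ge a$ by (A.7), this reads
$$o_1(y_1-a)+u_2\tau(y)\le u_2\tau(x). \tag{A.9}$$

By (A.7) and (A.9), $y$ satisfies the conditions imposed on $x$. Starting from $x^0=z(t_0)$, we can therefore iterate to obtain $x^1,x^2,\dots$.

Summing (A.9) shows that the nonnegative numbers $x_1^h-a$ have a finite sum, so $x_1^h\to a$. By (A.7), the unspent budget of $x^h$ is at most $\alpha(x_1^h-a)/u_2$, which tends to zero. Thus $x^h\to z(a)$. Now (A.8) gives $o\cdot z(a)\le o\cdot z(t_0)$, that is, $(o_2-o_1)(t_0-a)\le0$. This contradicts $o_1<o_2$. □

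**Proof of Corollary 2.** Consider any truthful rule. By Theorem 3, there is a profile at which $k-1$ experts report the same point forecast $q\in X$ and the order is some $y\ne q$. By Lemma 1, the order remains $y$ when the remaining expert reports $y$. The total regret is then $(k-1)L(y,q)>0$, whereas the order $q$ has total regret $L(q,y)\le\kappa L(y,q)$. This gives the lower bound.

The upper bound follows from Theorem 1, since $A_i(k-1)\le(k-1)\kappa$ and $C_i(k)\le1$. For aligned costs, Theorem 2 and Corollary 1 give $\rho_k^*\le\rho_\infty$ for all $k$, which completes the last assertion. □

## References

[1] G.L. Vairaktarakis, Robust multi-item newsboy models with a budget constraint, International Journal of Production Economics 66 (2000) 213–227.

[2] G. Boonstra, W.J.E.C. van Eekelen, J.S.H. van Leeuwaarden, Robust knapsack ordering for a partially-informed newsvendor with budget constraint, arXiv:2301.02662.

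[3] H. Moulin, On strategy-proofness and single peakedness, Public Choice 35 (1980) 437–455.

[4] K.C. Border, J.S. Jordan, Straightforward elections, unanimity and phantom voters, Review of Economic Studies 50 (1983) 153–170.

[5] L. Zhou, Impossibility of strategy-proof mechanisms in economies with pure public goods, Review of Economic Studies 58 (1991) 107–119.

[6] S. Barberà, J. Massó, A. Neme, Voting under constraints, Journal of Economic Theory 76 (1997) 298–321.

[7] S. Barberà, J. Massó, S. Serizawa, Strategy-proof voting on compact ranges, Games and Economic Behavior 25 (1998) 272–291.

[8] T. Lindner, K. Nehring, C. Puppe, Allocating public goods via the midpoint rule, 9th International Meeting of the Society for Social Choice and Welfare, 2008.

[9] A. Goel, A.K. Krishnaswamy, S. Sakshuwong, T. Aitamurto, Knapsack voting for participatory budgeting, ACM Transactions on Economics and Computation 7 (2) (2019).

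[10] R. Freeman, D.M. Pennock, D. Peters, J. Wortman Vaughan, Truthful aggregation of budget proposals, Journal of Economic Theory 193 (2021) 105234.

[11] M. de Berg, R. Freeman, U. Schmidt-Kraepelin, M. Utke, Truthful budget aggregation: Beyond moving-phantom mechanisms, arXiv:2405.20303.

[12] F. Brandt, M. Greger, E. Segal-Halevi, W. Suksompong, Optimal budget aggregation with star-shaped preference domains, arXiv:2402.15904.

[13] J. Cembrano, R. Freeman, U. Schmidt-Kraepelin, M. Utke, Social welfare in budget aggregation, arXiv:2602.23027.

[14] A.D. Procaccia, M. Tennenholtz, Approximate mechanism design without money, ACM Transactions on Economics and Computation 1 (4) (2013).

[15] R. Meir, S. Almagor, A. Michaely, J.S. Rosenschein, Tight bounds for strategyproof classification, Proceedings of AAMAS, 2011.

[16] S. Barberà, B. Peleg, Strategy-proof voting schemes with continuous preferences, Social Choice and Welfare 7 (1990) 31–38.
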